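# Sandwiching a convex body by a prescribed shape, with and without randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be a convex body given by an oracle, and let $L$ be a second body, the *model*. We seek an affine image of $K$ that lies in $L$ and contains a translate of $L/\lambda$ or $-L/\lambda$. It is known that $\lambda=n$ is always possible. We determine, up to logarithmic factors, the worst-case ratio $\lambda$ that deterministic oracle-polynomial-time algorithms can attain. It depends on how the model is presented.

If $L$ is an explicitly given projection of a polytope, or an $l_p$ ball, then $n+\varepsilon$ is attained in time polynomial in the input size and $1/\varepsilon$. For no symmetric model can $n$ be improved. If $L$ is arbitrary but fixed in advance, so that the algorithm may use a polynomial amount of precomputed information about it, the worst-case order is $n^{3/2}$. If $L$ is also given by an oracle, the order is $n^2$.

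For orthogonally invariant bodies of matrices we determine the order model by model. It is $n^{1+|1/(2p)-1/4|}$ for the Schatten $p$-ball and $n^{3/2}$ for the set of density matrices. A theorem of Bizeul and Klartag gives randomized algorithms the ratio $O(n\log^4n)$ in all cases. So randomization gains a power of the dimension, even for the unit ball of the operator norm.

## §0. Introduction

Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [BGK+01] showed that random bits do not improve the order of accuracy with which the Euclidean radii of an oracle-presented body can be approximated. In $l_p$ spaces, they related the deterministic accuracy to approximations of the unit ball by polytopes with few facets or vertices.

The inradius and circumradius compare a body $K$ with homothets of a unit ball $L$, in a given relative position. Here the algorithm chooses the position, and $L$ may be any body. An invertible affine map $T$ is a *$\lambda$-sandwiching of $K$ by the model $L$* if
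$$c\pm\lambda^{-1}L\ \subset\ T(K)\ \subset\ L \tag{1}$$
for some point $c$ and one of the two signs. We call it *direct* or *reflected* according to the sign. For centrally symmetric $L$ the sign is immaterial, and the least $\lambda$ is the Banach–Mazur distance.

John [Joh48] proved that $\lambda=n$ is possible when $L$ is an ellipsoid. Gordon, Litvak, Meyer and Pajor [GLMP04] proved that every pair has a reflected $n$-sandwiching.

On the algorithmic side, the shallow-cut method gives $O(n^{3/2})$ for ellipsoids [GLS93], and random sampling gives $O(n)$ [KLS97]. Local search gives $O(n)$ for simplices [AK91], and hence $O(n^2)$ for all models. The argument of [GLMP04] also lends itself to local search when $L$ has few facets, because the inclusion $T(K)\subset L$ can then be tested. For the ball, the results of [BF87, BGK+01] rule out such a test.

Table 1 shows what deterministic algorithms can achieve for general models.

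*Table 1. Ratios for deterministic oracle-polynomial-time sandwiching.*

| Model | Lower bound | Upper bound | Proved in |
|---|---|---|---|
| explicit projection of a polytope; $l_p$ ball | $n$ (symmetric models) | $n+\varepsilon$ | 1.1, 2.4, 2.5 |
| Schatten $p$-ball, with $e=\lvert\frac1{2p}-\frac14\rvert$ | $\Omega(n^{1+e}/\log^2n)$ | $O(n^{1+e})$ | 3.6 |
| density matrices | $\Omega(n^{3/2}/\log^2n)$ | $O(n^{3/2})$ | 3.6 |
| worst fixed model | $\Omega((n/\log n)^{3/2})$ | $O(n^{3/2}\log n)$ | 2.7, 3.7 |
| model given by an oracle | $\Omega((n/\log n)^2)$ | $(n+1)^2$ | 3.8 |

In the first row the sandwiching is reflected, and the time is polynomial in $1/\varepsilon$. The other upper bounds are for direct sandwichings. All lower bounds allow both signs and count only oracle calls. In the fourth row, the hard model depends on the polynomial that bounds the number of calls.

Randomized algorithms attain $O(n\log^4n)$ in every row. This is an immediate consequence of [BK25] and [KLS97]. The separations come from the deterministic lower bounds.

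The first row shows that a model may have very many facets and vertices at no cost, provided it is a projection of a polytope with few facets. The operator norm ball and the density matrices have small semidefinite descriptions, so linear descriptions cannot be replaced by semidefinite ones. The fourth row shows that the classical exponent $3/2$ for ellipsoids is available for every shape, symmetric or not, and is the best exponent with that property.

Several ideas come from earlier work.

- Maximizing a determinant and using the resulting trace inequality goes back to [Joh48, Lew79, GLMP04].
- Certifying containment in a projection by an affine map into the higher-dimensional polytope is a device from robust optimization and control [ZH18, ST19]. It certifies only some containments. Our point is that the trace inequality needs only maps of rank one, and these always lift.
- The lifting of $l_p$ balls follows [BN01].
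- Subsection 2.C combines vertex exchange, as in [AK91], with sampling of contact points, as in [Rud99].
- The adversary in Section 3 is that of [BF87, BGK+01]. We analyse it by a trace-norm estimate, related to those used for Schatten classes in [GL74] and for polyhedral approximation of density matrices in [Faw21].

For the oracle complexity of containment in a given position, see also [ERRS26].

The paper is arranged as follows.

1. Background.
   - 1.A Convex geometry.
   - 1.B Oracles and models.
2. Deterministic sandwiching.
   - 2.A Lifted models.
   - 2.B An algorithm for lifted models.
   - 2.C An algorithm for arbitrary fixed models.
3. Inapproximability results.
   - 3.A A general bound.
   - 3.B Matrix models.
   - 3.C The hardest models.
4. What randomization gains.

## §1. Background

### §1.A. Convex geometry

A *body* is a compact convex subset of $\mathbb R^n$ with non-empty interior, and $n\ge2$ throughout. The Euclidean norm and unit ball are $|\cdot|$ and $\mathbb B$. The support function and polar of $K$ are $h_K$ and $K^\circ$. The sum of the singular values of a matrix $A$ is $\|A\|_*$. Logarithms are natural. Constants implicit in $O$ and $\Omega$ are absolute, except that in Table 1 they may depend on the polynomial bounding the running time.

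**PROPOSITION 1.1.** *A reflected $\lambda$-sandwiching of a simplex has $\lambda\ge n$. For symmetric models the same holds with either sign.*

*Proof.* By (1), the simplex $S=T(K)$ contains a translate of $-S/\lambda$. Let $\beta_0,\dots,\beta_n$ be the barycentric coordinates of $S$, and let $y$ be the centroid of that translate. The minimum of $\beta_i$ on the translate is $\beta_i(y)-n/((n+1)\lambda)\ge0$. Summing over $i$ gives $\lambda\ge n$. □

**JOHN'S THEOREM.** *Every body has an affine image $L$ with $\mathbb B\subset L\subset n\mathbb B$ for which there are at most $2n^2$ unit vectors $u_i\in L^\circ$ and weights $c_i>0$ satisfying*
$$\sum c_iu_i=0,\qquad \sum c_iu_iu_i^T=I,\qquad \sum c_i=n.$$

### §1.B. Oracles and models

Our sandwiching algorithms work in the Turing model of [GLS93]. An input body has a weak separation oracle and is well-bounded: a lower bound for its inradius and an upper bound for its norm-maximum are part of the input. Our lower bounds allow exact separation and optimization oracles and unlimited computation.

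**PROPOSITION 1.2.** *Put $\rho=1/(8n^2)$. The following can be done in deterministic oracle-polynomial time.*

(a) *Given $K$, find a rational affine bijection $T_0$ with $\rho\mathbb B\subset T_0(K)\subset\mathbb B$.*

(b) *Given $K$ with $\rho\mathbb B\subset K\subset\mathbb B$, a rational vector $u$ and $\delta\in(0,1)$, find $x\in K$ with $u^Tx\ge h_K(u)-\delta|u|$. The size of $x$ is polynomial in $n$ and $\log(1/\delta)$.*

(c) *Minimize a convex function over a cube to within $\delta$, given a Lipschitz constant and an oracle that evaluates the function to any requested precision.*

These follow from Theorem 4.6.1, Corollary 4.2.7 and Theorem 4.3.13 of [GLS93]. In (b), one contracts a weak optimizer slightly towards $0$ and rounds it.

We distinguish three presentations of the model.

- A *lifted* model is part of the input. It is the image $L=\Pi Q$ of a polytope $Q\subset\mathbb R^d$, given by rational inequalities, under the projection $\Pi$ onto the first $n$ coordinates. Examples are $\mathcal H$-polytopes, $\mathcal V$-polytopes and zonotopes, together with their full-dimensional sums and intersections.
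- A *fixed* model is known beforehand and may be placed in any convenient affine position. The algorithm may use a string of length polynomial in $n$ that depends on $L$. Our lower bounds allow complete knowledge of $L$.
- An *oracle* model is presented in the same way as $K$.

## §2. Deterministic sandwiching

### §2.A. Lifted models

We may assume that
$$Q=\{z\in\mathbb R^d: a_i^Tz\le1,\ 1\le i\le m\}\subset[-1,1]^d,\qquad \rho\mathbb B\subset L\subset\mathbb B. \tag{2}$$
To arrange this, first apply Proposition 1.2(a) to $L$. Then pass to the affine hull of $Q$, keeping the first $n$ coordinates. Finally, move the origin to a relatively interior point of $Q$ above $0$ and rescale the remaining coordinates. All of this takes polynomial time. Write $\|z\|_Q=\max_i a_i^Tz\ge0$ for the gauge of $Q$.

A deterministic algorithm sees only a few points of $K$ and a few halfspaces containing it. The following refinement of [GLMP04] shows that this much information can suffice.

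**PROPOSITION 2.1.** *For every body $K$ there are an affine bijection $T$, a point $c$, a polytope $V$ with at most $m$ vertices and a polytope $P$ with at most $m$ facets such that*
$$c-\tfrac1nL\subset V\subset T(K)\subset P\subset L.$$

*Proof.* Among the affine maps $f:\mathbb R^n\to\mathbb R^d$ with $f(K)\subset Q$, choose one that maximizes $|\det\Pi f|$. The maximum is positive. Replacing $K$ by $\Pi f(K)$, we may assume that $\Pi f$ is the identity. Then $P=f^{-1}(Q)$ satisfies $K\subset P\subset L$.

Let $x\mapsto Fx+t$ be another map of $K$ into $Q$. Differentiating the determinant along the segment from $f$ to this map gives $\operatorname{tr}\Pi F\le n$. By homogeneity,
$$\tfrac1n\operatorname{tr}\Pi F\le\max_{i,\ x\in K}a_i^T(Fx+t)\qquad\text{for all }(F,t).$$
So the linear functional on the left is a convex combination of those on the right. Grouping terms with the same $i$, we obtain $x_i\in K$ and $w_i\ge0$ with
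$$\sum w_i=1,\qquad\sum w_ia_i=0,\qquad\sum w_ix_ia_i^T=\Pi/n.$$
Put $c=\sum w_ix_i$. For $z\in Q$, the point $c-\Pi z/n=\sum w_i(1-a_i^Tz)x_i$ lies in $V=\operatorname{conv}\{x_i\}$. □

### §2.B. An algorithm for lifted models

Let $M\subset L$ be the current affine image of $K$. Let $D$ be the cube of all triples $(F,t,b)\in\mathbb R^{d\times n}\times\mathbb R^d\times\mathbb R^n$ with entries in $[-1,1]$. Define
$$g(F,t,b)=\max_{x\in M}\big(\|Fx+t\|_Q+b^Tx\big)=\max_i\big(h_M(F^Ta_i+b)+a_i^Tt\big),$$
$$\psi(F,t,b)=n\,g(F,t,b)-\operatorname{tr}\Pi F.$$
The function $\psi$ is convex, and it is evaluated by $m$ linear optimizations over $M$. A negative value with $b=0$ allows us to enlarge $M$.

**LEMMA 2.2.** *Suppose that $(F,t,0)\in D$ and $\psi(F,t,0)\le-\delta$, where $0<\delta\le1$. Let $0\le\bar g-g(F,t,0)\le\delta/(2n)$ and $\alpha=\delta/(4n^2)$. Then the map*
$$\Phi(x)=\frac{x+\alpha\Pi(Fx+t)}{1+\alpha\bar g}$$
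*satisfies $\Phi(M)\subset L$ and $\log|\det\Phi|\ge\delta^2/(16n^2)$.*

*Proof.* For $x\in M$ we have $x\in L$ and $\Pi(Fx+t)\in\bar gL$, so $\Phi(x)\in L$.

The matrix $S=\Pi F$ has entries in $[-1,1]$, so its eigenvalues satisfy $\sum|\mu_j|^2\le n^2$. Also $\operatorname{tr}S-n\bar g\ge\delta/2$. Since $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$ for $|\zeta|\le1/2$,
$$\log|\det\Phi|\ge\alpha\operatorname{tr}S-\alpha^2n^2-n\alpha\bar g\ge\alpha\delta/4.\qquad\square$$

When no such step exists, we must locate the inner copy of the model. For this purpose define the concave function
$$\Psi(c)=\min_{(F,t,b)\in D}\big(\psi(F,t,b)-n\,b^Tc\big).$$

**LEMMA 2.3.**

(a) $\displaystyle\max_{c\in[-1,1]^n}\Psi(c)\ge\min_{(F,t,0)\in D}\psi(F,t,0)$.

(b) *If $\Psi(c)\ge-\eta$ with $0\le\eta<\rho$, then $c-\dfrac{1-\eta/\rho}{n}L\subset M$.*

*Proof.* (a) By the minimax theorem, the left side equals $\min_D(\psi(F,t,b)+n\|b\|_1)$. Since $M\subset\mathbb B$, we have $g(F,t,b)+\|b\|_1\ge g(F,t,0)$.

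(b) Let $u$ be a unit vector and put $h=h_M(u)\in[-1,1]$. Choose $z\in Q$ with $-u^T\Pi z=h_{-L}(u)$. By (2), the triple
$$(F,t,b)=(-zu^T,\ hz,\ u)$$
belongs to $D$. For $x\in M$ we have $Fx+t=(h-u^Tx)z$, where $h-u^Tx\ge0$. Hence $g(F,t,b)\le h$. Moreover $\operatorname{tr}\Pi F=h_{-L}(u)\ge\rho$. The hypothesis therefore gives
$$n\big(h_M(u)-u^Tc\big)\ge h_{-L}(u)-\eta\ge(1-\eta/\rho)\,h_{-L}(u).$$
This holds for every unit $u$, which proves the inclusion. □

**THEOREM 2.4.** *There is a deterministic algorithm which, given a well-bounded body $K$, a lifted model $L$ and a rational $\varepsilon\in(0,1]$, finds a rational affine bijection $T$ and a point $c$ with*
$$c-\frac1{n+\varepsilon}L\subset T(K)\subset L.$$
*It runs in oracle-polynomial time in the input size and $1/\varepsilon$.*

*Proof.* Assume (2) and $\rho\mathbb B\subset K\subset\mathbb B$. Put $\delta=\rho\varepsilon/(6n)$ and start with $T=\rho I$. We maintain $T(K)\subset L$. The linear part of $T$ then has norm at most $1/\rho$, so $|\det T|\le\rho^{-n}$.

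In each round put $M=T(K)$. Using Proposition 1.2, minimize $\psi(F,t,0)$ to within $\delta/3$, and evaluate it at the point found to within $\delta/3$. Either this yields a point with $\psi\le-\delta$, or it shows that the minimum is at least $-2\delta$.

In the first case, replace $T$ by $(1-\beta)\Phi\circ T$, where $\Phi$ comes from Lemma 2.2 and $\beta=\delta^2/(128n^3)$. The contraction lowers $\log|\det T|$ by at most $\delta^2/(64n^2)$ and leaves a margin $\beta\rho\mathbb B$ inside $L$.

Next round the entries of $T$. Since $|\det T|\ge\rho^n$, the inverse of its linear part has norm at most $\rho^{-2n}$. Thus $O(n\log n+\log(1/\varepsilon))$ binary digits suffice to preserve $T(K)\subset L$ and to lose at most another $\delta^2/(64n^2)$. The net gain in $\log|\det T|$ is at least $\delta^2/(32n^2)$. So the first case occurs at most $64n^3\delta^{-2}\log(1/\rho)$ times.

In the second case, Lemma 2.3(a) gives $\max\Psi\ge-2\delta$. The function $\Psi$ is $n^{3/2}$-Lipschitz and can be evaluated by Proposition 1.2(c). A second application of that proposition finds $c$ with $\Psi(c)\ge-3\delta$. By Lemma 2.3(b), the ratio is at most $n/(1-\varepsilon/(2n))\le n+\varepsilon$. □

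**COROLLARY 2.5.** *The conclusion of Theorem 2.4 holds for the $l_p$ unit ball $\mathbb B_p$, for every fixed rational $p\ge1$ and for $p=\infty$.*

*Proof.* Let $\eta=\varepsilon/(8n^2)$. In time polynomial in $1/\eta$, construct a rational polygonal norm $\nu$ on $\mathbb R^2$ with $\|\cdot\|_p\le\nu\le(1+\eta)\|\cdot\|_p$. Let $L$ be the projection onto $x$ of the polytope
$$y_1=x_1,\qquad \nu(y_{j-1},x_j)\le y_j\quad(2\le j\le n),\qquad y_n\le1.$$
Induction on $j$ gives $L\subset\mathbb B_p\subset(1+\eta)^nL$. Apply Theorem 2.4 with $\varepsilon/2$, and note that $(n+\varepsilon/2)(1+\eta)^n\le n+\varepsilon$. □

### §2.C. An algorithm for arbitrary fixed models

A general model need not be close to any small lifted one [LRT14]. We use instead a short list of affine functions that are non-negative on $L$.

**LEMMA 2.6.** *Let $L$ be positioned as in John's theorem, and let $m=\lceil16n\log2n\rceil$. There are rational vectors $w_1,\dots,w_m\in2\mathbb B$, of size polynomial in $n$, such that*

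(a) *the functions $s_j(z)=(2-w_j^Tz)/(4m)$ satisfy $s_j\ge0$ and $\sum s_j\le1$ on $L$;*

(b) *$\max_j|w_j^Tz|\ge|z|/(2\sqrt n)$ for all $z\in\mathbb R^n$.*

*Proof.* Draw $v_1,\dots,v_m$ independently, each equal to $u_i$ with probability $c_i/n$, and put $v=\sum v_j$.

By the matrix Chernoff inequality [Tro12], the relation $\sum v_jv_j^T\succeq\frac m{2n}I$ fails with probability at most $ne^{-m/(8n)}\le1/(4n)$.

Each $u_i^Tv$ is a sum of independent centred variables in $[-1,1]$, with total variance $m/n$. By Bernstein's inequality it exceeds $m/n$ with probability at most $e^{-3m/(8n)}\le(2n)^{-6}$.

Fix a sample that avoids all these events. For $z\in L$,
$$-v^Tz=\sum_ic_i(u_i^Tv)(1-u_i^Tz)\le\frac mn\sum_ic_i(1-u_i^Tz)=m.$$
Hence the numbers $1-v_j^Tz$ are non-negative and have sum at most $2m$. Also $\max_j|v_j^Tz|\ge|z|/\sqrt{2n}$ for every $z\in\mathbb R^n$.

Choose rational $w_j$ with $|w_j-v_j|\le1/(4n)$. Then (a) follows from $L\subset n\mathbb B$, and (b) follows from $1/\sqrt{2n}-1/(4n)\ge1/(2\sqrt n)$. □

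**THEOREM 2.7.** *For every fixed model $L$, a direct $O(n^{3/2}\log n)$-sandwiching of a well-bounded body $K$ can be found in deterministic oracle-polynomial time. The algorithm depends on $L$ only through the vectors of Lemma 2.6.*

*Proof.* Assume $\rho\mathbb B\subset K\subset\mathbb B$. We maintain points $x_1,\dots,x_m\in K$ and the affine map
$$G(z)=\sum_js_j(z)x_j,\qquad\text{with linear part}\quad A=-\frac1{4m}\sum_jx_jw_j^T.$$
Since $0\in K$, Lemma 2.6(a) gives $G(L)\subset K$. In particular $\|A\|\le1$. Start with $x_j=-\rho w_j/2$. Then $A\succeq\rho I/(32mn)$ by Lemma 2.6(b).

Put $\varphi_j(y)=w_j^TA^{-1}y/(4m)$. Replacing $x_j$ by $x$ changes $A$ by a matrix of rank at most one, and it multiplies $\det A$ by $1-\varphi_j(x-x_j)$.

Maximize and minimize each $\varphi_j$ over $K$ to within $1$. If some point $x$ found in this way has $|\varphi_j(x-x_j)|\ge3$, replace $x_j$ by $x$ and repeat. Each replacement at least doubles $|\det A|$, so there are $O(n\log n)$ of them. Throughout, $\|A^{-1}\|\le(32mn/\rho)^n$. By Proposition 1.2(b), all the points therefore have polynomial size.

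At termination, $|\varphi_j(x-x_j)|\le4$ for all $j$ and all $x\in K$. Suppose that $G(z)\in K$. Since also $G(0)\in K$,
$$|w_j^Tz|=4m\,|\varphi_j(G(z)-G(0))|\le32m\qquad\text{for all }j.$$
By Lemma 2.6(b), $|z|\le\lambda:=64m\sqrt n$. Thus
$$L\subset G^{-1}(K)\subset\lambda\mathbb B\subset\lambda L,$$
and we output $T=\lambda^{-1}G^{-1}$. □

## §3. Inapproximability results

In this section an *$N$-call algorithm* is a deterministic algorithm that makes at most $N$ oracle calls, where $N\ge n$. It need only output $T$. It need only succeed on $0$-symmetric bodies $K$ with $n^{-1/2}\mathbb B\subset K\subset n^{1/2}\mathbb B$.

### §3.A. A general bound

For a bounded set $S\subset\mathbb R^n$ that spans $\mathbb R^n$, let $\gamma_N(S)$ be the supremum of $\sigma^2/\tau$ over all $\sigma,\tau>0$ for which some random vector $X\in S$ satisfies
$$E(\theta^TX)^2\ge\sigma^2,\qquad E\big(|\theta^TX|-\tau\big)_+\le\frac\tau{2N}\qquad\text{for all unit }\theta. \tag{3}$$
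This quantity is monotone in $S$, and $\gamma_N(aS)=a\gamma_N(S)$ for $a>0$. It measures how hard it is to enclose $S$ in a polytope with few vertices.

**LEMMA 3.1.** *If $AS\subset\operatorname{conv}\{\pm v_1,\dots,\pm v_{2N}\}$ with all $|v_i|\le1$, then $\|A\|_*\,\gamma_N(S)\le2$.*

*Proof.* Let $X$ satisfy (3). Write $AX=\sum\lambda_iv_i$ with random coefficients satisfying $\sum|\lambda_i|\le1$. Put $z_i=E\lambda_iX$ and $\Sigma=EXX^T$, so that $A\Sigma=\sum v_iz_i^T$. For unit $\theta$,
$$\theta^Tz_i\le E|\lambda_i||\theta^TX|\le\tau E|\lambda_i|+\tau/(2N).$$
Hence $\sum|z_i|\le2\tau$. Since $\Sigma\succeq\sigma^2I$, we obtain $\sigma^2\|A\|_*\le\|A\Sigma\|_*\le2\tau$. □

**THEOREM 3.2.** *If an $N$-call algorithm has ratio $\lambda$ for the model $L$, then*
$$\lambda\ \ge\ \frac{n^2}8\ \gamma_N(L-L)\ \inf_{t\in\operatorname{int}L}\gamma_N\big((L-t)^\circ\big).$$

*Proof.* Run the algorithm on $\mathbb B$. Answer an optimization query $y\ne0$ by $y/|y|$. Answer a separation query $y\notin\mathbb B$ by the normal $y/|y|$.

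List the normalized non-zero queries together with the coordinate vectors as $v_1,\dots,v_{2N}$, repeating some if necessary. Put
$$V=\operatorname{conv}\{\pm v_i\},\qquad P=V^\circ.$$
Every answer is valid for $V$ and for $P$, and both bodies are admissible inputs. So the output $T(x)=Ax+t$ must work for both:
$$AP+t\subset L,\qquad c\pm L/\lambda\subset AV+t.$$
The first inclusion gives $t\in\operatorname{int}L$ and $A^T(L-t)^\circ\subset V$. The second gives $A^{-1}(L-L)\subset2\lambda V$. By Lemma 3.1,
$$\|A\|_*\,\gamma_N((L-t)^\circ)\le2,\qquad\|A^{-1}\|_*\,\gamma_N(L-L)\le4\lambda.$$
Finally, $\|A\|_*\|A^{-1}\|_*\ge n^2$ by the Cauchy–Schwarz inequality. □

Condition (3) will usually be checked through moments. Put $q=4+\log N$.

**LEMMA 3.3.** *Suppose that, for all unit $\theta$,*
$$\|\theta^TX\|_{L_2}\ge\sigma,\qquad\|\theta^TX\|_{L_4}\le\kappa\sigma,\qquad\|\theta^TX\|_{L_q}\le\mu.$$
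*If $0\in S$ and $\operatorname{prob}(X\notin S)\le1/(4\kappa^4)$, then $\gamma_N(S)\ge\sigma^2/(2e\mu)$.*

*Proof.* Replace $X$ by $0$ whenever $X\notin S$. By Cauchy–Schwarz, this lowers each second moment by at most $\sigma^2/2$. Put $\tau=e\mu$. The inequality $(s-\tau)_+\le s^q\tau^{1-q}$ for $s\ge0$ bounds the second expectation in (3) by $\tau e^{-q}\le\tau/(2N)$. □

**COROLLARY 3.4.** *If $v_1,\dots,v_m$ are unit vectors that span $\mathbb R^n$, then*
$$\gamma_N\{x:|v_i^Tx|\le1\text{ for all }i\}=\Omega\big((\log N\log m)^{-1/2}\big).$$

*Proof.* Let $\xi$ be uniform on $\{-1,1\}^n$. By Khintchine's inequality, it satisfies the moment conditions of Lemma 3.3 with $\sigma=1$, $\kappa^4=3$ and $\mu=\sqrt q$. By Hoeffding's inequality, $\max_i|v_i^T\xi|\le\sqrt{2\log24m}$ with probability at least $11/12$. Apply Lemma 3.3 and rescale. □

### §3.B. Matrix models

Let $k\ge2$, and equip matrices with the Frobenius norm $|\cdot|$. A *matrix model* is a body of one of two kinds:

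- a body in $\mathbb R^{k\times k}$ that is invariant under all maps $Z\mapsto UZW$ with $U,W$ orthogonal, so that $n=k^2$;
- a body in the space of symmetric matrices of trace zero that is invariant under all maps $Z\mapsto UZU^T$ with $U$ orthogonal, so that $n=k(k+1)/2-1$.

Both actions are irreducible. The origin is the centroid of such a model. We write $r$ and $R$ for its inradius and circumradius about the origin.

**LEMMA 3.5.** *Let $X$ be uniformly distributed on the orbit of $Z$ under either action. Then $EX=0$ and, for unit $\theta$ and $s\ge2$,*
$$\|\langle\theta,X\rangle\|_{L_2}=|Z|/\sqrt n,\qquad\|\langle\theta,X\rangle\|_{L_s}=O(s|Z|/\sqrt n).$$

*Proof.* The first two assertions follow from irreducibility. For the third we use the standard comparison of orthogonal with Gaussian matrices. We also use Gaussian hypercontractivity: a quadratic polynomial $f$ in Gaussian variables satisfies $\|f\|_{L_s}\le(s-1)\|f\|_{L_2}$ [Jan97, Theorem 5.10].

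Write a standard Gaussian $k\times k$ matrix as $G=US$, where $U$ is Haar-distributed and independent of $S=(G^TG)^{1/2}$. We have $E\operatorname{tr}S^2=k^2$ and $E\operatorname{tr}S^4=k^2(2k+1)$. Hölder's inequality then gives $E\operatorname{tr}S\ge k^{3/2}/\sqrt3$. By invariance, $ES=aI$ with $a^2\ge k/3$.

For the first action, take an independent Gaussian matrix $G'=S'W$, decomposed on the other side. Then
$$E(GZG'\mid U,W)=a^2UZW,\qquad \|\langle\theta,GZG'\rangle\|_{L_2}=|Z|.$$
Jensen's inequality gives $\|\langle\theta,X\rangle\|_{L_s}\le3s|Z|/k$.

For the second action, the map $Z\mapsto E\,SZS$ is self-adjoint and commutes with conjugation. On matrices of trace zero it is therefore multiplication by a scalar $b$. Testing on $e_1e_2^T+e_2e_1^T$ gives $b=E(S_{11}S_{22}+S_{12}^2)>0$. Since $ES_{ii}^2\le k$,
$$k(k-1)\,ES_{11}S_{22}\ge E(\operatorname{tr}S)^2-k^2\ge k^3/3-k^2.$$
Hence $b=\Omega(k)$.

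Now $E(GZG^T\mid U)=bUZU^T$. The variable $\langle\theta,GZG^T\rangle$ is distributed as $\sum\theta_i\zeta_jG_{ij}^2$, where $\theta_i$ and $\zeta_j$ are the eigenvalues of $\theta$ and $Z$. It has mean zero and $L_2$ norm $\sqrt2|Z|$. Jensen's inequality again completes the proof. □

**THEOREM 3.6.** *For every matrix model, a direct sandwiching with ratio $(n+1)R/r$ can be found in deterministic oracle-polynomial time. Every $N$-call algorithm has ratio*
$$\Omega\Big(\frac{n}{\log^2N}\cdot\frac Rr\Big).$$

*Proof.* For the upper bound, use $r\mathbb B\subset L\subset R\mathbb B$ and Corollary 2.5 with $p=2$.

For the lower bound, first apply Lemmas 3.3 and 3.5 to the orbit of a point of $L$ of norm $R$. This gives
$$\gamma_N(L-L)\ge\gamma_N(L)=\Omega\big(R/(\sqrt n\log N)\big).$$

Next let $Y$ be uniform on the orbit of a point of $L^\circ$ of norm $1/r$. Let $\kappa$ be the absolute constant that Lemma 3.5 provides for the fourth moment. For $t\in\operatorname{int}L$, the variable $1-\langle Y,t\rangle$ is non-negative and has mean $1$. It exceeds $4\kappa^4$ with probability at most $1/(4\kappa^4)$. When it does not, $Y\in4\kappa^4(L-t)^\circ$. By Lemma 3.3, uniformly in $t$,
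$$\gamma_N((L-t)^\circ)=\Omega\big(1/(r\sqrt n\log N)\big).$$
Now apply Theorem 3.2. □

For the Schatten $p$-ball, $R/r=k^{|1/p-1/2|}$. The density matrices are the positive semidefinite matrices of trace one. After translation by $-I/k$ they form a matrix model with $R^2=1-1/k$ and $r^2=1/(k(k-1))$, so $R/r=k-1$. This gives the second and third rows of Table 1.

Thus, up to logarithmic factors, the best deterministic strategy for a matrix model is to replace it by a Euclidean ball. By Corollary 2.5, that strategy would lose a power of $n$ for $\mathbb B_p$ with $p\neq2$.

### §3.C. The hardest models

The exponent $3/2$ is also needed for some symmetric polytopes. The examples show in addition that the number of calls in Theorem 2.4 must grow as a power of the size of the lift.

**THEOREM 3.7.** *For every $N\ge n$ there is a $0$-symmetric polytope $L\subset\mathbb R^n$ with $O(nN^2)$ vertices for which every $N$-call algorithm has ratio $\Omega((n/\log N)^{3/2})$.*

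*Proof.* Let $\xi_1,\dots,\xi_m$ be independent uniform sign vectors, where $m=64nN^2$. Put $\tau_0=e\sqrt q$ and $f(s)=(|s|-\tau_0)_+$. As in Lemma 3.3, $Ef(\theta^T\xi_1)\le\tau_0/(2N)$ for $\theta\in\mathbb B$.

The function $f$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle [LT91] give
$$E\sup_{\theta\in\mathbb B}\Big(\frac1m\sum_if(\theta^T\xi_i)-Ef(\theta^T\xi_1)\Big)\le2\sqrt{n/m}=\frac1{4N}.$$
Also, in the Frobenius norm, $E|m^{-1}\sum\xi_i\xi_i^T-I|^2\le n^2/m$. By Markov's inequality, there is a sample for which the supremum is at most $1/N$ and $m^{-1}\sum\xi_i\xi_i^T\succeq I/2$.

The uniform distribution on this sample satisfies (3) with $\sigma^2=1/2$ and $\tau=\tau_0+2$. For $L=\operatorname{conv}\{\pm\xi_i\}$ we obtain $\gamma_N(L-L)=\Omega(1/\sqrt{\log N})$.

By symmetry, $(L-t)^\circ\supset\frac12L^\circ$ for $t\in L$. Corollary 3.4, applied to the vectors $\xi_i/\sqrt n$, gives $\gamma_N(L^\circ)=\Omega(1/(\sqrt n\log N))$. The result follows from Theorem 3.2. □

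**THEOREM 3.8.** *For oracle models, a direct $(n+1)^2$-sandwiching can be found in deterministic oracle-polynomial time. Every $N$-call algorithm has ratio $\Omega((n/\log N)^2)$, even if both bodies are $0$-symmetric.*

*Proof.* Sandwich each of the two bodies by the cube with ratio $n+1$. Composing the inclusions gives the upper bound.

For the lower bound, run the algorithm on $(\mathbb B,\mathbb B)$. Form $V$ and $P$ as in Theorem 3.2, using the queries to both oracles. The output must be valid for $(K,L)=(P,V)$ and for $(K,L)=(V,P)$. By symmetry, its linear part satisfies $AP\subset V$ and $A^{-1}P\subset\lambda V$. Lemma 3.1 gives $n^2\gamma_N(P)^2\le4\lambda$. By Corollary 3.4, $\gamma_N(P)=\Omega(1/\log N)$. □

## §4. What randomization gains

A body is *isotropic* if its uniform distribution has mean $0$ and covariance $I$. Let $K_1,K_2$ be isotropic and let $U$ be a Haar-distributed orthogonal matrix. Bizeul and Klartag [BK25, Theorem 1.2] proved that, for an absolute constant $C$,
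$$UK_1\subset C\sqrt n\log^2n\cdot K_2$$
with probability at least $9/10$. We record the algorithmic consequence.

**PROPOSITION 4.1.** *For well-bounded bodies $K$ and $L$, a randomized oracle-polynomial-time algorithm finds a direct $O(n\log^4n)$-sandwiching with probability at least $3/4$.*

*Proof.* By [KLS97], with probability at least $0.99$ both bodies can be placed so that their means and covariances differ from $0$ and $I$ by at most $1/(100n^2)$. An isotropic body lies between $\mathbb B$ and $(n+1)\mathbb B$ (see [BK25, (11)]). Each computed body therefore lies between $\frac12K'$ and $2K'$ for some isotropic $K'$.

Apply the quoted theorem to $U$ and to $U^T$. Both inclusions hold with probability at least $4/5$. Sampling $U$ to inverse-polynomial precision costs one more constant factor. □

For the operator norm ball, the optimal exponent is therefore $5/4$ without randomization and $1$ with it. For the density matrices it drops from $3/2$ to at most $1$.

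A few random bits do not suffice. Suppose that an algorithm uses $b$ bits and $N$ calls, and succeeds with probability greater than $1/2$. Form $V$ and $P$ from all $2^b$ runs on the ball. Some choice of the bits succeeds on both of the inputs used in the proof. So Theorems 3.6 and 3.8 remain valid with $b+\log N$ in place of $\log N$.

The gain depends on the freedom to choose the position. For the diameter, the conclusion of [BGK+01] persists in every Minkowski space as far as oracle calls are concerned. This follows by adding a net argument to their method.

**PROPOSITION 4.2.** *Fix a norm on $\mathbb R^n$ and $\delta\in(0,1)$. Suppose that a randomized algorithm makes at most $N$ exact optimization calls and, for every $K$, returns $\hat d$ with $\hat d\le\operatorname{diam}K\le\alpha\hat d$ with probability at least $3/4$. Then a fixed list of $O(Nn\log(2\alpha/\delta))$ calls determines the diameter within the factor $\alpha+2\delta$.*

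*Proof.* Run the algorithm on the unit ball $L$. Let $\mathcal U$ be the random set of queried directions, scaled so that $h_L(u)=1$.

Fix $x$ with $\|x\|=\alpha+\delta$. If $|u^Tx|\le1$ for all $u\in\mathcal U$, then the same answers are valid for $\operatorname{conv}(L\cup\{\pm x\})$. No output is correct for both bodies, so this event has probability at most $1/2$.

Put $\eta=\delta/(\alpha+2\delta)$. Take an $\eta$-net of the sphere of radius $\alpha+\delta$ with at most $(1+2(\alpha+\delta)/\eta)^n$ points. With positive probability, the union of $O(n\log(2\alpha/\delta))$ independent copies of $\mathcal U$ satisfies $\max_u|u^Tx|>1$ on the whole net. For such a union,
$$\frac{\|x\|}{\alpha+2\delta}\le\max_u|u^Tx|\le\|x\|\qquad\text{for all }x.$$
Hence $\max_u(h_K(u)+h_K(-u))$ is the required estimate. □

Apart from the logarithmic gaps in Table 1, two questions are left open. Can the running time in Theorem 2.4 be made polynomial in $\log(1/\varepsilon)$? Can a deterministic algorithm find a direct sandwiching of ratio $O(n)$ for every non-symmetric lifted model?
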